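# On the generic order of growth at directional local minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** For almost every linear perturbation of a lower semicontinuous function on $\mathbb R^n$, growth is quadratic at all local minimizers. We determine what remains of this for directional local minimizers. If the function has a locally $\alpha$-Hölder gradient with $1-1/n<\alpha\le1$, then, for almost every perturbation, each directional local minimizer satisfies a directional growth condition of every order above
$$\frac{1+\alpha}{1-n(1-\alpha)}.$$
For $\alpha<1$, we construct one such function which attains this exponent for every perturbation and every direction. For $\alpha\le 1-1/n$, no finite order can be guaranteed. Hence, the gap between the directional second-order necessary and sufficient optimality conditions can persist under all linear perturbations. For arbitrary lower semicontinuous functions, it closes generically at points of twice epi-differentiability and at points where the nondirectional proximal Fermat rule holds.

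**MSC (2020):** 49J52, 90C31, 90C46

## 1 Introduction

Second-order optimality conditions come in pairs. Nonnegativity of a second derivative is necessary for local minimality, while positivity is sufficient and characterizes quadratic growth. A classical way of closing this gap is to tilt the objective $\varphi$, i.e., to pass to $\varphi_v:=\varphi-\langle v,\cdot\rangle$, and to discard a null set of vectors $v$. We refer to [13] for smooth programs and to [5] for semialgebraic ones.

For growth at local minimizers, no such structure is needed. Let $\varphi$ be merely lower semicontinuous (lsc). Alexandrov's theorem, applied to the conjugates of the restrictions of $\varphi$ to countably many balls, yields quadratic growth at every local minimizer of $\varphi_v$ for almost every $v$. See [3] for the convex case.

Directional optimality conditions go back to Gfrerer [7] and are still being extended, see e.g. [9]. Ouyang, Ye, and Zhang [11] introduced directional local minimizers, which are compared only with points from a narrow cone. Baake and Mehlitz [2] developed this notion for arbitrary lsc functions. Besides Fermat-type rules, they show that $\mathrm d^2\varphi(x;0)(u)\ge0$ is necessary for local minimality in direction $u$, and that $\mathrm d^2\varphi(x;0)(u)>0$ characterizes quadratic growth in that direction. We ask how far their necessary condition can be improved under generic tilts. For $C^2$ functions, Sard's theorem upgrades it to the sufficient one. We are not aware of earlier work on this question for less regular functions.

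The answer depends on both smoothness and dimension. Let $\varphi\colon\mathbb R^n\to\mathbb R$ have a locally $\alpha$-Hölder gradient, and set
$$
\beta:=n(1-\alpha),\qquad
p^*:=\begin{cases}\dfrac{1+\alpha}{1-\beta}&\text{if }\alpha>1-1/n,\\[1ex] \infty&\text{otherwise.}\end{cases}\tag{1.1}
$$
If $p^*<\infty$, then, for almost every $v$, all directional local minimizers of $\varphi_v$ have directional growth of each order $p>p^*$. The same holds for convex-composite functions with equally smooth data under a standard qualification condition, see Theorem 3.2 and Corollary 3.5.

Our main result, Theorem 4.1, shows that this is optimal. For each $\alpha<1$, there is a single function such that *every* tilt has, in *every* direction, a strict directional local minimizer of order exactly $p^*$. Note that $p^*>2$ in this case. In the plane, for instance, $\alpha=3/4$ gives order $7/2$, and $\alpha=1/2$ gives no finite order. For $\alpha<1-1/n$, growth can be slower than any prescribed rate.

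Some generic statements survive for all lsc functions. Directional local minimizers are strict, see Proposition 3.1. They have quadratic directional growth if $v$ is a proximal subgradient or if $\varphi$ is twice epi-differentiable there, see Theorem 3.4.

The upper bound rests on a covering argument in the spirit of quantitative Sard theory [16], combined with Minty's parametrization [10]. The example uses nested cells, as do the counterexamples to Sard-type statements in [1, 8, 15]. The additional difficulty here is to keep directional minimality while matching, for all tilts at once, the values at the minimizer and at other points in its cone.

Section 2 fixes the notation. Section 3 contains the results for almost every tilt, and Section 4 the construction. We conclude in Section 5.

## 2 Notation and preliminaries

### 2.1 Fundamental notation

We write $\mathbb B_r(x)$ for closed Euclidean balls, $\mathbb S$ for the unit sphere, and $e_1,\dots,e_n$ for the standard basis. Null sets refer to Lebesgue outer measure. A $\delta$-net of a set is a subset that comes within distance $\delta$ of each of its points.

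All lsc functions take values in $\mathbb R\cup\{\infty\}$. The class $C^{1,\alpha}$ consists of the $C^1$ mappings with locally $\alpha$-Hölder derivative, and $C^{1,0}:=C^1$. The symbols $\varphi_v$, $\beta$, and $p^*$ keep their meaning from Section 1.

For $u\in\mathbb S$, let
$$\mathbb B_{\varepsilon,\rho}(u):=\{tw\mid 0\le t\le\varepsilon,\ w\in\mathbb S,\ \|w-u\|\le\rho\}.$$
A sequence $y_i\to x$ converges *from direction* $u$ if $y_i\ne x$ and $(y_i-x)/\|y_i-x\|\to u$.

### 2.2 Tools from variational analysis

**Definition 2.1.** Let $\varphi(x)$ be finite, and let $u\in\mathbb S$.

(a) The point $x$ is a *local minimizer of $\varphi$ in direction $u$* if $\varphi\ge\varphi(x)$ on $x+\mathbb B_{\varepsilon,\rho}(u)$ for some $\varepsilon,\rho>0$. It is *strict* if, for some such set, equality holds only at $x$.

(b) *Growth of order $p\ge1$* holds at $x$ in direction $u$ if there are $\varepsilon,\rho,\kappa>0$ with
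$$\varphi(y)\ge\varphi(x)+\kappa\|y-x\|^p\qquad\forall y\in x+\mathbb B_{\varepsilon,\rho}(u).$$
The infimum of all such $p$ is the *order* $\operatorname{ord}_\varphi(x;u)\in[1,\infty]$.

Part (a) and the cases $p=1,2$ of part (b) are taken from [2]. Nondirectional growth of higher order is studied in [14].

The first and second subderivatives are
$$
\mathrm d\varphi(x)(u):=\liminf_{t\downarrow0,\,u'\to u}\frac{\varphi(x+tu')-\varphi(x)}{t},\qquad
\mathrm d^2\varphi(x;v)(u):=\liminf_{t\downarrow0,\,u'\to u}\frac{\varphi_v(x+tu')-\varphi_v(x)}{t^2/2}.
$$
If the latter quotients epi-converge as $t\downarrow0$, then $\varphi$ is *twice epi-differentiable* at $x$ for $v$, see [12, Definition 13.6]. The limiting subdifferential is denoted by $\partial\varphi$. We use the following facts for lsc $\varphi$.

- Growth of order $1$ in direction $u$ is equivalent to $\mathrm d\varphi(x)(u)>0$, and growth of order $2$ to $\mathrm d^2\varphi(x;0)(u)>0$, see [2, Lemmas 3.6 and 3.14].
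- If $x$ is a local minimizer in direction $u$ and $\mathrm d\varphi(x)(u)\le0$, then $0\in\partial\varphi(x)$, see [2, Corollary 4.2].

Following [4], given $\alpha\in(0,1]$, we call $v$ an *$\alpha$-Hölder subgradient* of $\varphi$ at $x$ if, for some $L>0$ and all $y$ near $x$,
$$\varphi_v(y)\ge\varphi_v(x)-L\|y-x\|^{1+\alpha}.\tag{2.1}$$
For $\alpha=1$, these are the proximal subgradients.

## 3 Growth conditions that hold for almost every tilt

Throughout this section, $\varphi$ is lsc. The exceptional null sets depend neither on the minimizer nor on the direction.

### 3.1 Strict minimality

**Proposition 3.1.** *For almost every $v$, each directional local minimizer of $\varphi_v$ is strict.*

*Proof.* For a closed ball $B$ on which $\varphi\not\equiv\infty$, the function $m_B(v):=\min_B\varphi_v$ is finite and concave. If $B$ and $B'$ are disjoint, then $m_B-m_{B'}$ is strictly monotone along every line parallel to the difference of their centers. Hence, its zero set is null. Discard these zero sets for all pairs of disjoint balls with rational centers and radii.

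Let $x$ be a nonstrict local minimizer of $\varphi_v$ in direction $u$, with directional neighborhood $x+\mathbb B_{\varepsilon,\rho}(u)$. Then $\varphi_v(y_i)=\varphi_v(x)$ along a sequence $y_i\to x$ from direction $u$. Two of these points lie in disjoint rational balls $B,B'\subset x+\mathbb B_{\varepsilon,\rho}(u)$. Thus, $m_B(v)=m_{B'}(v)$, and $v$ has been discarded. ∎

### 3.2 Higher-order growth

**Theorem 3.2.** *Let $1-1/n<\alpha<1$. Then the following holds for almost every $v$. If $x$ is a local minimizer of $\varphi_v$ in direction $u\in\mathbb S$ and $v$ is an $\alpha$-Hölder subgradient of $\varphi$ at $x$, then $\operatorname{ord}_{\varphi_v}(x;u)\le p^*$.*

*Proof.* Fix a rational $p>p^*$, an integer $L\ge1$, and a rational ball $U$. Let $E$ be the set of all $(x,v)\in U\times\mathbb B_L(0)$ with these properties:

- (2.1) holds for all $y\in U$;
- for some $u\in\mathbb S$, we have $\varphi_v\ge\varphi_v(x)$ on $x+\mathbb B_{1/L,1/L}(u)$, but growth of order $p$ fails at $x$ in direction $u$.

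There are countably many choices of $(p,L,U)$, so it suffices to show that the second components of $E$ form a null set. Constants $C$ may depend on $n,\alpha,p,L,U$.

*Step 1.* Given $r\in(0,1)$, divide $E$ into at most $Cr^{-n}$ classes according to the grid cube of side $r$ that contains $x+r^{1-\alpha}v$. Let $(x,v)$ and $(z,w)$ be in the same class, and set $d:=\|x-z\|$. Adding (2.1) for both pairs gives $\langle v-w,x-z\rangle\ge-2Ld^{1+\alpha}$. Therefore,
$$\sqrt n\,rd\ge\langle x-z+r^{1-\alpha}(v-w),x-z\rangle\ge d^2-2Lr^{1-\alpha}d^{1+\alpha}.$$
Hence $d/r\le\sqrt n+2L(d/r)^\alpha$, so $d\le Cr$. The definition of the classes then bounds $\|v-w\|$, and (2.1) for both pairs bounds the values:
$$\|x-z\|\le Cr,\qquad\|v-w\|\le Cr^\alpha,\qquad|\varphi_v(x)-\varphi_v(z)|\le Cr^{1+\alpha}.\tag{3.1}$$

*Step 2.* Let $t\in\{2^{-j}\mid j\in\mathbb N\}$ and $r:=t^{p/(1+\alpha)}$, so that $r=o(t)$. Set $M:=32\sqrt n\,L$, and pick one representative $(z,w)$ from each class.

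Consider a closed grid cube $K$ of side $t$ on which $\varphi\not\equiv\infty$ and whose center has distance between $2\sqrt n\,t$ and $Mt$ from $z$. There are at most $C$ such cubes for each representative. Define
$$G(v):=\min_{y\in K}\varphi_v(y)-\varphi_v(z).$$
Some $e\in\{\pm e_1,\dots,\pm e_n\}$ satisfies $\langle e,y-z\rangle\ge t$ for all $y\in K$. Thus, $G(v+se)\le G(v)-st$ for $s\ge0$. By Fubini's theorem, the closed set
$$\{v\mid\|v-w\|\le Cr^\alpha,\ |G(v)|\le Ct^p\}\tag{3.2}$$
has measure at most $Cr^{\alpha(n-1)}t^{p-1}$. The union $Z_t$ of these sets over all representatives and cubes has measure at most
$$Cr^{-n+\alpha(n-1)}t^{p-1}=Cr^{1-\beta}/t=Ct^{p/p^*-1}.$$
This is summable over dyadic $t$. Hence, almost no $v$ belongs to infinitely many $Z_t$.

*Step 3.* Let $(x,v)\in E$, with associated direction $u$. There are $y_i\to x$ from direction $u$ with $\varphi_v(y_i)\le\varphi_v(x)+\|y_i-x\|^p$. Choose a dyadic $t$ with $Mt/4\le\|y_i-x\|\le Mt/2$ and a grid cube $K\ni y_i$ of side $t$.

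The diameter of $K$ is at most $\|y_i-x\|/(8L)$. For large $i$, it follows that $K\subset x+\mathbb B_{1/L,1/L}(u)$, and so
$$0\le\min_K\varphi_v-\varphi_v(x)\le(Mt)^p.$$
Let $(z,w)$ represent the class of $(x,v)$. By (3.1), the cube $K$ is among those considered in Step 2 for large $i$, and $v$ belongs to (3.2). Thus, $v\in Z_t$ for infinitely many $t$. ∎

### 3.3 Second-order growth

We need a variant of Minty's argument [10].

**Lemma 3.3.** *Let $Z\subset\mathbb R^n$ be nonnull, and let $v\mapsto x_v\in\mathbb R^n$ satisfy, for some $L\ge0$ and all $v,w\in Z$,*
$$\langle w-v,x_w-x_v\rangle\ge-\tfrac12\|w-v\|\|x_w-x_v\|-L\|x_w-x_v\|^2.$$
*Then this mapping is Lipschitz continuous on a nonnull subset of $Z$.*

*Proof.* With $\Lambda:=4L+1$, expanding the square gives
$$\|w-v+\Lambda(x_w-x_v)\|^2\ge\tfrac12\bigl(\|w-v\|^2+\|x_w-x_v\|^2\bigr).$$
Hence, $v=V(z)$ and $x_v=X(z)$ are Lipschitz functions of $z:=v+\Lambda x_v$. Extend $V$ to a Lipschitz mapping on $\mathbb R^n$.

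By Rademacher's theorem and [6, 3.2.2 and 3.2.3], $\mathbb R^n$ is the union of a set with null image under $V$ and countably many sets on which $V$ has a Lipschitz inverse. For one of the latter, the $v\in Z$ with $v+\Lambda x_v$ in that set form a nonnull set. There, $x_v=X(V^{-1}(v))$ is Lipschitz. ∎

**Theorem 3.4.** *For almost every $v$, growth of order $2$ in direction $u$ holds at each local minimizer $x$ of $\varphi_v$ in direction $u\in\mathbb S$ that satisfies one of the following conditions.*

(a) *$v$ is a proximal subgradient of $\varphi$ at $x$.*

(b) *$\varphi$ is twice epi-differentiable at $x$ for $v$.*

*Proof.* Suppose that, for one of the two conditions, the set $Z$ of exceptional tilts is nonnull. For $v\in Z$, select a violating pair $(x_v,u_v)$, and set $\ell_v:=\varphi(x_v)+\langle v,\cdot-x_v\rangle$.

We repeatedly split $Z$ into countably many parts and keep a nonnull one. In this way, we find $e\in\mathbb S$, $\rho\in(0,1/2)$, and $\varepsilon>0$ such that, for all $v,w\in Z$ and $t\in(0,\varepsilon]$,
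$$\|u_v-e\|\le\rho/8,\qquad\varphi\ge\ell_v\ \text{ on }x_v+t\mathbb B_{2\rho}(e),\qquad\|x_w-x_v\|\le\rho\varepsilon.$$
These properties can be restored whenever $\varepsilon$ is decreased. They imply, for $0<t\le\varepsilon$,
$$\|x_w-x_v\|\le\rho t\quad\Longrightarrow\quad\varphi\ge\ell_w\ \text{ on }x_v+t\mathbb B_\rho(e).\tag{3.3}$$
Moreover, any nonnull set $Z$ contains a density point $v$ of its closure. At such a point, $\operatorname{dist}(v+\lambda h,Z)=o(\lambda)$ as $\lambda\downarrow0$ for each $h$.

(a) We may assume $\varphi(x_w)\ge\ell_v(x_w)-L\|x_w-x_v\|^2$ on $Z\times Z$. Adding this to its counterpart with $v$ and $w$ exchanged shows that Lemma 3.3 applies. So we may also assume $\|x_w-x_v\|\le M\|w-v\|$.

Let $v\in Z$ be a density point. There are $t_i\downarrow0$ and $y_i=x_v+t_i(u_v+o(1))$ with $(\varphi-\ell_v)(y_i)=o(t_i^2)$. For a fixed $\delta\in(0,\rho/M)$, choose $w_i=v+\delta t_i(u_v+o(1))\in Z$. Then (3.3) gives
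$$
\begin{aligned}
o(t_i^2)\ge(\ell_{w_i}-\ell_v)(y_i)&=(\varphi-\ell_v)(x_{w_i})+\langle w_i-v,y_i-x_{w_i}\rangle\\
&\ge\bigl(\delta-(LM^2+M)\delta^2+o(1)\bigr)t_i^2 .
\end{aligned}
$$
This is false for small $\delta$.

(b) We have $\mathrm d^2\varphi(x_v;v)(u_v)=0$. Epi-convergence provides points $y_v(t)=x_v+t(u_v+o(1))$ such that
$$\omega_v(t):=(\varphi-\ell_v)(y_v(t))/t^2\to0\qquad\text{as }t\downarrow0.$$
We may assume $\|y_v(t)-x_v-te\|\le\rho t/4$ and $\omega_v(t)\le1$ for all $v\in Z$ and $t\le\varepsilon$.

Let $t,t'\in(0,\varepsilon]$ be at least $\|x_w-x_v\|/\rho$. By (3.3),
$$(\ell_w-\ell_v)(y_w(t))\ge-\omega_w(t)t^2,\qquad(\ell_w-\ell_v)(y_v(t'))\le\omega_v(t')t'^2.$$
Subtracting these inequalities yields
$$\langle w-v,x_w-x_v+(t-t')e\rangle\ge-\tfrac\rho4(t+t')\|w-v\|-\omega_w(t)t^2-\omega_v(t')t'^2.\tag{3.4}$$
The choice $t=t'=\|x_w-x_v\|/\rho$ shows that Lemma 3.3 applies. So we may assume $\|x_w-x_v\|\le M\|w-v\|$ with $M>0$.

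Set $R:=2M/\rho>4M$. After another reduction, $\omega_v(t)\le1/(20R)$ for all $v\in Z$ and all $t$ below a common threshold. Take a density point $v\in Z$ and $w=v+\lambda(e+o(1))\in Z$. Insert $t=R\lambda$ and $t'=2R\lambda$ into (3.4), divide by $\lambda^2$, and let $\lambda\downarrow0$. We obtain $M-R\ge-\frac38R-\frac14R$, which contradicts $R>4M$. ∎

Conventional local minimizers satisfy (a), so Theorem 3.4 contains the consequence of Alexandrov's theorem recalled in Section 1.

### 3.4 Composite problems

**Corollary 3.5.** *Let $1-1/n<\alpha\le1$ and $\varphi=f+g\circ F$, where $f\colon\mathbb R^n\to\mathbb R$ and $F\colon\mathbb R^n\to\mathbb R^m$ are of class $C^{1,\alpha}$ and $g$ is proper, lsc, and convex. Assume that*
$$N_{\operatorname{dom}g}(F(x))\cap\ker\nabla F(x)^\top=\{0\}\qquad\forall x\in\operatorname{dom}\varphi,$$
*which holds, e.g., if $g$ is finite or $F$ is the identity. Then, for almost every $v$, each directional local minimizer of $\varphi_v$ has order at most $p^*$. If $\alpha=1$, it has growth of order $2$.*

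*Proof.* Let $x$ be a local minimizer of $\varphi_v$ in direction $u$. If $\mathrm d\varphi_v(x)(u)>0$, growth of order $1$ holds.

Otherwise, $v\in\partial\varphi(x)$. The chain rule [12, Theorem 10.6] gives $\lambda\in\partial g(F(x))$ with $v=\nabla f(x)+\nabla F(x)^\top\lambda$. The $C^{1,\alpha}$ function $f+g(F(x))+\langle\lambda,F(\cdot)-F(x)\rangle$ minorizes $\varphi$, agrees with it at $x$, and has gradient $v$ there. Hence, (2.1) holds, and Theorem 3.2 or Theorem 3.4(a) applies. ∎

## 4 Sharpness of the order of growth

**Theorem 4.1.** *Let $n\ge1$ and $\alpha\in[0,1)$.*

(a) *There is $\varphi\in C^{1,\alpha}(\mathbb R^n)$ with the following property. For every $v\in\mathbb R^n$ and every $u\in\mathbb S$, the function $\varphi_v$ has a strict local minimizer $x$ in direction $u$ with*
$$\nabla\varphi_v(x)=0\qquad\text{and}\qquad\operatorname{ord}_{\varphi_v}(x;u)=p^*.$$

(b) *Let $\alpha<1-1/n$, and let $\psi\colon(0,\infty)\to(0,\infty)$ be nondecreasing. Then $\varphi$ and these minimizers can be chosen such that, in addition,*
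$$\varphi_v(y_j)-\varphi_v(x)\le\psi(\|y_j-x\|)$$
*along some sequence $y_j\to x$ from direction $u$.*

As $p^*>2$, these points satisfy $\mathrm d\varphi_v(x)(u)=\mathrm d^2\varphi_v(x;0)(u)=0$. They pass all necessary conditions for direction $u$ in [2], including the directional proximal Fermat rule, and fail both sufficient ones. In particular, the directional proximal Fermat rule cannot replace condition (a) in Theorem 3.4.

The exponent arises from the following balance. A Hölder gradient can be close to a given vector on about $t^{-\beta}$ separate balls of radius $t$. In each of them, we try to place a directional minimizer at the height of a nearby pit. For $\beta<1$, matching the heights up to $r^{1+\alpha}$ succeeds for a fraction $(r/t)^{1-\beta}$ of the tilts. All tilts can be served as long as $t^{-\beta}(r/t)^{1-\beta}\gg1$, i.e., $r^{1+\alpha}\gg t^{p^*}$.

### 4.1 Cells and the associated function

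Below, $c,C>0$ and the constants in $O(\cdot)$ depend only on $n$ and $\alpha$. Set
$$s_k:=2^{-k^2},\qquad N_k:=\frac{s_k}{s_{k+1}}=2^{2k+1},\qquad\eta_k:=2^{-5k}s_k^\alpha,\qquad\mu_k:=k^{-3n}N_k^\beta.$$
Note that $\eta_k/\eta_{k+1}=32N_k^\alpha$ and $\beta>0$. We only use indices $k\ge k_0$, where $k_0\ge64$ is sufficiently large in terms of $n$ and $\alpha$.

A *cell of generation $k$* is a pair $Q=(z,b)$ of a point $z$ and an affine function $b$, together with an *axis* $e\in\{\pm e_1,\dots,\pm e_n\}$. Its *ball*, *core*, and *ramp* are
$$B_Q:=\mathbb B_{s_k}(z),\qquad K_Q:=\mathbb B_{8s_k/k}(z),\qquad a_Q:=b+\eta_k\langle e,\cdot-z\rangle.$$

An *offspring* of $Q$ is a finite, possibly empty, family of cells $Q'=(z',b')$ of generation $k+1$ with the same axis, called *children*. We require that their centers have mutual distance at least $ks_{k+1}$ and that
$$\|z'-z\|\le7s_k/k,\qquad\|\nabla b'-\nabla b\|\le2\eta_k/k,\qquad b'(z')=a_Q(z').\tag{4.1}$$
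The doubled balls $\mathbb B_{2s_{k+1}}(z')$ are then pairwise disjoint and contained in $K_Q$.

A cell may also be given one *pit*
$$W_Q:=\mathbb B_{2s_{k+1}}(z+\tfrac12s_kh)\subset B_Q,\qquad\text{where }h\in\mathbb S\text{ and }k\langle e,h\rangle\ge22.$$
For $y\in W_Q$ and $y'\in K_Q$, we have $\|y-y'-\frac12s_kh\|\le9s_k/k$. Hence,
$$s_k/4\le\|y-y'\|\le s_k,\qquad\langle e,y-y'\rangle\ge2s_k/k.\tag{4.2}$$

Take countably many initial cells of generation $k_0$, centered at distinct integer points. Suppose that an offspring, and possibly a pit, has been chosen for each of them and for each descendant. Fix a smooth $\chi\colon\mathbb R^n\to[0,1]$ that equals $1$ on $\mathbb B_1(0)$ and is supported in $\mathbb B_2(0)$.

Let $f_{k_0}$ be smooth and equal to $a_Q$ on $B_Q$ for each initial cell. We obtain $f_{k+1}$ from $f_k$ by adding, for each cell $Q=(z,b)$ of generation $k$, the terms
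$$\chi\Bigl(\frac{\cdot-z'}{s_{k+1}}\Bigr)(a_{Q'}-a_Q)\ \text{ for each child }Q',\qquad
\chi\Bigl(\frac{\cdot-z-\frac12s_kh}{s_{k+1}}\Bigr)(b-a_Q)\ \text{ for its pit, if any}.$$
These terms have disjoint supports. By induction, $f_k=a_Q$ on $B_Q$ for each cell of generation $k$.

The affine factors above have gradients of norm at most $2\eta_k$. On the respective supports, they are bounded by $4\eta_ks_{k+1}$ for children and by $\eta_ks_k$ for pits. Therefore,
$$|f_{k+1}-f_k|\le\eta_ks_k,\qquad\|\nabla(f_{k+1}-f_k)\|\le C\eta_kN_k,\qquad\|\nabla^2(f_{k+1}-f_k)\|\le C\eta_kN_k/s_{k+1}.$$
The supremum and the $\alpha$-Hölder constant of $\nabla(f_{k+1}-f_k)$ are thus at most $C\eta_kN_ks_{k+1}^{-\alpha}\le C2^{-k}$. Consequently,
$$\varphi:=\lim_{k\to\infty}f_k\in C^{1,\alpha}(\mathbb R^n),$$
whatever choices have been made.

A *branch* is a sequence $Q_k=(z_k,b_k)$, $k\ge k_0$, in which each cell is a child of the previous one.

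**Lemma 4.2.** *Along a branch with axis $e$, the limits $x:=\lim z_k$ and $v:=\lim\nabla b_k$ exist, and $v=\nabla\varphi(x)$. The function $\ell:=\varphi(x)+\langle v,\cdot-x\rangle$ has the following properties.*

(a) *$|\ell(z_k)-b_k(z_k)|\le C\eta_ks_k/k$ for all $k$.*

(b) *Let $\rho>0$. Then $\varphi(y)-\ell(y)\ge\|y-x\|^2$ for all $y$ sufficiently close to $x$ that satisfy $\langle e,y-x\rangle\ge\rho\|y-x\|$ and lie in no pit of a cell of the branch.*

*Proof.* Write $a_k:=a_{Q_k}$. By (4.1), the limits exist, $x\in K_{Q_k}$, and $\|v-\nabla b_k\|\le C\eta_k/k$. Since $f_k=a_k$ near $x$, we get $\nabla\varphi(x)=v$. As $a_{l+1}-a_l$ vanishes at $z_{l+1}$,
$$|\varphi(x)-a_k(x)|\le\sum_{l\ge k}2\eta_l\|x-z_{l+1}\|\le C\eta_ks_{k+1}/k.$$
Thus, for all $y\in\mathbb R^n$,
$$(a_k-\ell)(y)=\eta_k\langle e,y-x\rangle+O\Bigl(\frac{\eta_k}{k}\bigl(s_{k+1}+\|y-x\|\bigr)\Bigr).\tag{4.3}$$
Taking $y=z_k$ proves (a).

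For (b), let $y\ne x$, and let $k$ be the last index with $y\in B_{Q_k}$. Then $k\to\infty$ as $y\to x$, and $s_{k+1}/2\le\|y-x\|\le2s_k$. For large $k$, (4.3) gives
$$(a_l-\ell)(y)\ge\tfrac\rho2\eta_l\|y-x\|\qquad\text{for }l=k,k+1.$$
If $y$ lies in the doubled ball of no child of $Q_k$ other than $Q_{k+1}$, then $\varphi(y)=f_{k+1}(y)$ is a convex combination of $a_k(y)$ and $a_{k+1}(y)$. Otherwise, $\|y-x\|\ge(k-3)s_{k+1}$, while
$$|\varphi(y)-a_k(y)|\le4\eta_ks_{k+1}+\sum_{l>k}\eta_ls_l\le5\eta_ks_{k+1}.$$
In both cases, $\varphi(y)-\ell(y)\ge\frac\rho4\eta_{k+1}\|y-x\|$ for large $k$. Finally, $\eta_{k+1}/s_k\to\infty$ because $\alpha<1$. ∎

### 4.2 Two choices of offspring

The first choice creates many cells with the same slope.

**Lemma 4.3.** *Let $\Xi_k$ be an $\frac{\eta_{k+1}}{k+1}$-net of $\mathbb B_{2\eta_k/k}(0)$ with at most $CN_k^{\alpha n}$ elements. Every cell $(z,b)$ of generation $k$ has an offspring that contains, for each $\xi\in\Xi_k$, at least $\mu_k$ children with $\nabla b'=\nabla b+\xi$.*

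*Proof.* The lattice $z+ks_{k+1}\mathbb Z^n$ has at least $c(N_k/k^2)^n$ points in $\mathbb B_{s_k/k}(z)$. Distribute them evenly among the elements of $\Xi_k$. Each element receives at least $\lfloor ck^{-2n}N_k^\beta\rfloor\ge\mu_k$ centers. The function $b'$ is then determined by its gradient and by (4.1). ∎

The second choice keeps track of heights as well. For an affine function $\ell$ and a cell $Q=(z,b)$ of generation $k$, let
$$D_Q(\ell):=\frac{k}{\eta_k}\max\Bigl\{\|\nabla\ell-\nabla b\|,\ \frac{|\ell(z)-b(z)|}{s_k}\Bigr\}.$$
Let $\Pi$ be the orthogonal projection onto $\{e\}^\perp$. We call a family of affine functions *transversal* for $Q$ if any two members $\ell,\tilde\ell$ satisfy
$$\|\nabla\ell-\nabla\tilde\ell\|\le k\Bigl(\|\Pi(\nabla\ell-\nabla\tilde\ell)\|+\frac{|\ell(y)-\tilde\ell(y)|}{s_k}\Bigr)\qquad\forall y\in K_Q.\tag{4.4}$$
Such a family is also transversal for all descendants of $Q$.

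**Lemma 4.4.** *Let $Q$ have generation $k$, and let $\mathcal L$ be a finite transversal family with $D_Q\le2$ on $\mathcal L$. Then $Q$ has an offspring such that all but at most $\exp(-\mu_k/N_k)\,\#\mathcal L$ members $\ell\in\mathcal L$ satisfy $D_{Q'}(\ell)\le1$ for some child $Q'$.*

*Proof.* Consider the lines $z+\zeta+\mathbb Re$ with $\zeta\in\{e\}^\perp\cap ks_{k+1}\mathbb Z^n$ and $\|\zeta\|\le s_k/k$. There are at least $c(N_k/k^2)^{n-1}$ of them. We treat them one after another. Call $\ell$ *served* once a child with $D_{Q'}(\ell)\le1$ has been placed.

Fix a line. For $\ell\in\mathcal L$, the function $\tau\mapsto(a_Q-\ell)(z+\zeta+\tau e)$ has slope in $[\eta_k/2,2\eta_k]$. Its absolute value at $0$ is at most $3\eta_ks_k/k$. Hence, its zero $\tau_\ell$ satisfies $|\tau_\ell|\le6s_k/k$.

Classify the unserved members by two data:

- the cube containing $\Pi\nabla\ell$, in a grid of cubes of diameter $\frac{\eta_{k+1}}{2k(k+1)}$ in $\{e\}^\perp$ (this datum is void if $n=1$);
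- the interval containing $\tau_\ell$ modulo $2ks_{k+1}$, in a partition of $[0,2ks_{k+1})$ into at most $Ck^2N_k^\alpha$ intervals of length at most $\lambda:=\frac{\eta_{k+1}s_{k+1}}{2(k+1)\eta_k}$.

There are at most $J:=Ck^{n+1}N_k^{\alpha n}$ classes. Take a largest one, and split it into groups according to $\lfloor\tau_\ell/(2ks_{k+1})\rfloor$. From each nonempty group, select one member $b'$, and create the child $Q'=(z',b')$ with $z':=z+\zeta+\tau_{b'}e$.

Then (4.1) holds. Centers on the same line are at least $2ks_{k+1}-\lambda\ge ks_{k+1}$ apart, and distinct lines are at least $ks_{k+1}$ apart. For every $\ell$ in the group of $b'$,
$$|\ell(z')-b'(z')|=|(a_Q-\ell)(z')|\le2\eta_k\lambda=\frac{\eta_{k+1}s_{k+1}}{k+1}.$$
By (4.4), it follows that
$$\|\nabla\ell-\nabla b'\|\le\frac{\eta_{k+1}}{k+1}\Bigl(\frac12+\frac k{N_k}\Bigr)\le\frac{\eta_{k+1}}{k+1}.$$
So the whole class is served.

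Each line therefore reduces the number of unserved members by a factor of at most $1-1/J$. After all lines, the remaining fraction is at most
$$\exp\bigl(-ck^{1-3n}N_k^{n-1-\alpha n}\bigr)\le\exp(-\mu_k/N_k).\qquad∎$$

Transversal families are supplied by pits. Let $Q=(z,b)$ be a cell of generation $k$ with a pit, and let $m>k$. Define
$$\sigma:=\eta_ms_m,\qquad\ell^Q_v:=\langle v,\cdot\rangle+\min_{W_Q}\varphi_v-\sigma.\tag{4.5}$$
This is the highest affine minorant of $\varphi$ on $W_Q$ with slope $v$, lowered by $\sigma$. The restriction of $\varphi$ to $W_Q$ does not depend on the descendants of $Q$, so we may use $\ell_v^Q$ to choose them.

**Lemma 4.5.** *The family $\{\ell^Q_v\mid v\in\mathbb R^n\}$ is transversal for $Q$, and $D_Q(\ell_v^Q)\le2$ whenever $\|v-\nabla b\|\le\eta_k/k$. For each descendant $Q'$ of generation $l$ and all $v,w$,*
$$D_{Q'}(\ell_v^Q)\le D_{Q'}(\ell_w^Q)+\frac{l}{\eta_ls_l}\|v-w\|.\tag{4.6}$$

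*Proof.* Let $y$ minimize $\varphi_w$ on $W_Q$, and let $y'\in K_Q$. Then
$$\ell_v^Q(y')-\ell_w^Q(y')\le-\langle v-w,y-y'\rangle.$$
By (4.2) and symmetry, $|\ell^Q_v(y')-\ell^Q_w(y')|\le s_k\|v-w\|$, which implies (4.6).

For transversality, we may assume $\langle v-w,e\rangle\ge0$. The displayed inequality and (4.2) give
$$\frac{2s_k}{k}\langle v-w,e\rangle\le s_k\|\Pi(v-w)\|+|\ell_v^Q(y')-\ell_w^Q(y')|,$$
and (4.4) follows.

On $W_Q$, we have $a_Q\ge b$ by (4.2). Hence, $\varphi\ge b$ there, with equality at the center, so $\ell^Q_{\nabla b}=b-\sigma$. If $\|v-\nabla b\|\le\eta_k/k$, then $|\ell_v^Q(z)-b(z)|\le\eta_ks_k/k+\sigma\le2\eta_ks_k/k$. ∎

### 4.3 Proof of Theorem 4.1

We say that a cell $(z,b)$ of generation $k$ *carries* $v$ if $\|v-\nabla b\|\le2\eta_k/k$. Choose the initial cells such that, for each axis, every $v\in\mathbb R^n$ is carried by an initial cell with that axis. For $\beta>1$, assertion (a) follows from (b) with $\psi(t):=e^{-1/t}$, so we assume in this case that $\psi$ is given.

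Fix an axis $e$. Choose $h_j\in\mathbb S$ with $\langle e,h_j\rangle>0$ such that every $u\in\mathbb S$ with $\langle e,u\rangle>0$ is the limit of a subsequence. The cells with axis $e$ are constructed in rounds $j=1,2,\dots$

Round $j$ starts at the last generation $i$ constructed so far. It selects $m>k>i$ with $k\langle e,h_j\rangle\ge22$ and constructs the generations up to $m$. Exactly the cells of generation $k$ receive pits, in direction $h_j$. With the notation (4.5), the round will achieve the following.

**(R)** *If a cell of generation $i$ carries $v$, then it has a descendant $Q$ of generation $k$, which in turn has a descendant $Q'$ of generation $m$ with $D_{Q'}(\ell_v^Q)\le2$. In particular, $Q'$ carries $v$.*

*Generations $i$ to $k$.* Apply Lemma 4.3 to every cell of generations $i,\dots,k-1$. For a fixed cell of generation $i$ and a fixed word in $\Xi_i\times\dots\times\Xi_{k-1}$, call the resulting cells of generation $k$ a *team*. Teams are disjoint, and each has at least
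$$T:=\prod_{l=i}^{k-1}\mu_l$$
members. All members of a team have the same slope $\nabla b$. Every $v$ carried by a cell of generation $i$ lies within $\eta_k/k$ of the slope of one of its teams.

*Generations $k$ to $m$ if $\beta\le1$.* Fix in advance $\theta_j>1$ with $(1-\beta)\theta_j<1$ and $(1+\alpha)\theta_j\to p^*$. Set $m:=\lceil\sqrt{\theta_j}\,k\rceil$, where $k$ will be chosen large.

Fix a team with slope $w_0$. Let $S$ be a $(\sigma/m)$-net of $\mathbb B_{\eta_k/k}(w_0)$ with $\log\#S\le Cm^2$. For a member $Q$ of the team, Lemma 4.5 allows us to apply Lemma 4.4 to $\{\ell_w^Q\mid w\in S\}$. Assign each served function to one child serving it. Apply Lemma 4.4 to each child with its assigned functions, and continue down to generation $m$.

Since $\mu_l/N_l\le1$, we have $1-\exp(-\mu_l/N_l)\ge\mu_l/(2N_l)$. So at least the fraction
$$q:=\prod_{l=k}^{m-1}\frac{\mu_l}{2N_l}$$
of all $w\in S$ satisfy $D_{Q'}(\ell_w^Q)\le1$ for some descendant $Q'$ of generation $m$. Remove these $w$, and repeat the procedure with the next member of the team and the remaining slopes. After the whole team, at most $e^{-qT}\#S$ slopes remain.

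With $i$ and $j$ fixed and $k\to\infty$,
$$\log_2(qT)\ge k^2-(1-\beta)m^2-\beta i^2-Cm\log m=\bigl(1-(1-\beta)\theta_j+o(1)\bigr)k^2.$$
Hence, for large $k$, we have $qT>\log\#S$ for all teams, and no slope remains. Now (4.6) with $l=m$ extends the result from $S$ to $\mathbb B_{\eta_k/k}(w_0)$, with the bound $2$ in place of $1$. This proves (R).

*Generations $k$ to $m$ if $\beta>1$.* Choose $m$ so large that $2\sigma\le\psi(s_k/4)$. Let $Q$ have generation $k$, and let $Q'$ be $Q$ or a descendant of generation $l<m$. The set $\{v\mid D_{Q'}(\ell_v^Q)\le2\}$ lies in a unit ball. So it has an $\frac{\eta_{l+1}s_{l+1}}{l+1}$-net $S$ with
$$\log\#S\le Cl^2<\mu_l/N_l,$$
where the last inequality uses $\beta>1$ and $l\ge k_0$.

Lemma 4.4 thus yields an offspring of $Q'$ that serves all $\ell_w^Q$ with $w\in S$. By (4.6), every $v$ with $D_{Q'}(\ell_v^Q)\le2$ satisfies the same bound for some child. Induction on $l$, starting from Lemma 4.5, proves (R).

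*Verification.* The construction is complete and defines $\varphi\in C^{1,\alpha}(\mathbb R^n)$. Given $v\in\mathbb R^n$ and $u\in\mathbb S$, choose an axis with $\langle e,u\rangle>0$ and an initial cell with this axis that carries $v$. Applying (R) in every round produces a branch with $\nabla b_l\to v$. Let $x$ and $\ell$ be as in Lemma 4.2. Then $\nabla\varphi_v(x)=0$ and $\varphi-\ell=\varphi_v-\varphi_v(x)$.

Consider round $j$, with its numbers $k,m,\sigma$, and let $W_j$ be the pit of $Q_k$. The difference $\ell_v^{Q_k}-\ell$ is the constant $\min_{W_j}(\varphi-\ell)-\sigma$. At $z_m$, both affine functions are within $C\sigma/m$ of $b_m(z_m)$, by (R) and Lemma 4.2(a). Hence, for large $j$,
$$\sigma/2\le\min_{W_j}\bigl(\varphi_v-\varphi_v(x)\bigr)\le2\sigma.\tag{4.7}$$
The finitely many earlier pits have positive distance from $x$. Together with Lemma 4.2(b), this shows that $x$ is a strict local minimizer of $\varphi_v$ in direction $u$.

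Let $y_j$ attain the minimum in (4.7). Since $x\in K_{Q_k}$, we have $y_j-x=\frac12s_k(h_j+o(1))$. So a subsequence converges to $x$ from direction $u$.

If $\beta>1$, then (4.2) and (4.7) give $\varphi_v(y_j)-\varphi_v(x)\le\psi(s_k/4)\le\psi(\|y_j-x\|)$. This proves (b).

If $\beta\le1$, then
$$\frac{\log\sigma}{\log s_k}=\frac{(1+\alpha)m^2+5m}{k^2}\to p^*\qquad\text{as }j\to\infty.$$
On $W_j$, the distance to $x$ lies in $[s_k/4,s_k]$. The upper bound in (4.7) therefore excludes growth of any order $p<p^*$ in direction $u$. If $p^*<\infty$, the lower bound in (4.7) and Lemma 4.2(b) give growth of every order $p>p^*$, because $p^*>2$. Thus, $\operatorname{ord}_{\varphi_v}(x;u)=p^*$. ∎

## 5 Conclusions

For $C^{1,\alpha}$ functions on $\mathbb R^n$, the smallest bound on the order of directional local minimizers that is valid for almost every tilt is the number $p^*$ from (1.1). It equals $2$ only for $\alpha=1$, and it is finite only for $\alpha>1-1/n$. In contrast to the situation for conventional minimizers, the directional necessary conditions of [2] therefore cannot be upgraded to the sufficient ones by generic tilting, even if the gradient is Hölder continuous with an exponent arbitrarily close to $1$. Twice epi-differentiability and the nondirectional proximal Fermat rule each restore this upgrade.

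The order is defined as an infimum. For $1-1/n<\alpha<1$, we have not decided whether growth of the borderline order $p^*$ itself holds for almost every tilt.
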